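# Understanding First-Mistake Feedback for Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear MDPs in which a grader reports, after each episode, the first step at which the learner acted suboptimally. This step drives the gap-dependent analysis of Zhang et al. (2026). There it is hidden from the learner, and regret $\Omega(dH^3\log K/\Delta_{\min})$ is unavoidable for dimension $d$, horizon $H$, $K$ episodes and minimum gap $\Delta_{\min}$. We show that observing it yields expected regret $\tilde O(dH^2\sqrt A+d^7H^7)$ with $A$ actions and oblivious initial states. The bound is independent of $K$ and polylogarithmic in $1/\Delta_{\min}$, and a lower bound $\Omega(dH^2\sqrt A)$ matches its leading term. The square root requires both linear transitions and the location of the mistake. If only $Q^\star$ is linear, the optimal regret is $\tilde\Theta(dH^2A)$. If the grader reports only whether a mistake occurred, regret $\tilde\Omega(dH^3/\Delta_{\min})$ remains unavoidable down to exponentially small gaps.

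## 1 Introduction

Linear Markov decision processes (Jin et al., 2020) are a basic model of reinforcement learning (RL) in large state spaces. LSVI-UCB++ (He et al., 2023) attains worst-case regret $\tilde O(d\sqrt{H^3K}+d^7H^8)$, and Zhao et al. (2026) reduce the additive term to $d^5H^4$.

Regret is polylogarithmic in $K$ when all positive suboptimality gaps are at least $\Delta_{\min}$ (He et al., 2021). Zhang et al. (2026) prove the bound $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$ for LSVI-UCB++ and a lower bound $\Omega(dH^3\log K/\Delta_{\min})$ for all algorithms. Their proof charges episode $k$ to its first positive-gap step $\tau_k$ and studies the random suffix that starts there.

In that proof, only the analyst knows $\tau_k$. Yet it is the label collected in process supervision, where an annotator marks the first incorrect step of a solution (Uesato et al., 2022; Lightman et al., 2023). The label gives no correct action, no size of the error, and no judgment of later steps. This suggests the following question:

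> *How much regret remains when the learner is told the first positive-gap step of every episode?*

A classical voting argument shows that $\tilde O(dHA)$ imperfect episodes suffice, each costing up to $H$. We show that the observed transitions reduce the average cost to about $H/\sqrt A$, and no further.

**Our contributions.** The results are compared in Table 1.

(i) **A square-root upper bound.** We give an algorithm with expected regret $\tilde O(dH^2\sqrt A+d^7H^7)$ against oblivious initial states. It knows neither $K$ nor $\Delta_{\min}$. A simpler version has regret $\tilde O(d^2H^{5/2}\sqrt A)$ against adaptive initial states.

(ii) **A matching lower bound.** Every algorithm incurs regret $\Omega(dH^2\sqrt A)$ on some linear MDP with a fixed initial state.

(iii) **Two separations.** Without linear transitions, voting is optimal up to logarithms. Without the location of the mistake, the inverse-gap cost returns.

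| Model | Extra feedback | Upper bound | Lower bound |
|---|---|---|---|
| Linear MDP | none (Zhang et al., 2026) | $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$ | $\Omega(dH^3\log K/\Delta_{\min})$ |
| Linear MDP | $\mathbb I[\tau_k\le H]$ | as above | $\tilde\Omega(dH^3/\Delta_{\min})$ |
| Linear $Q^\star$ | $\tau_k$ | $\tilde O(dH^2A)$ | $\tilde\Omega(dH^2A)$ |
| Linear MDP | $\tau_k$ | $\tilde O(dH^2\sqrt A+d^7H^7)$ | $\Omega(dH^2\sqrt A)$ |

*Table 1: Expected regret against oblivious initial states. The last two rows hide no dependence on $K$.*

(iv) **Technical novelty.** The optimal dependence on $d$ requires pointwise confidence intervals, so the regression noise must not influence where data are collected. Our voting rule asks one yes-or-no question at a time. The answer comes either from the grader or from a statistical refutation. Both sources give the true answer with high probability, so the questions can be analyzed as if they were independent of the regression noise.

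## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The projection of a number $x$ onto an interval $I$ is $[x]_I$.

**Episodic MDPs.** There is a measurable state space $\mathcal S$, a set of $A\ge2$ actions, unknown kernels $\mathbb P_h$, and known rewards $r_h\in[0,1]$, for $h\in[H]$. The mean and variance of $f$ at the next state are $\mathbb P_hf(s,a)$ and $\mathbb V_hf(s,a)$. The value functions $V_h^\pi,V_h^\star,Q_h^\star$ are as usual, and every backward recursion starts from zero at step $H+1$. Initial states are *oblivious* if their sequence is fixed in advance, and *adaptive* if they may depend on the history.

**Gaps and regret.** Let $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. We assume that the infimum $\Delta_{\min}$ of the positive gaps is positive. Actions may depend on the entire history. With $T=HK$, telescoping gives
$$\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k}\Big(V_1^\star(s_1^k)-\sum_hr_h(s_h^k,a_h^k)\Big)=\mathbb E\sum_{k,h}\Delta_h(s_h^k,a_h^k).$$

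**First-mistake feedback.** After episode $k$, the learner observes $\tau_k=\min\{h:\Delta_h(s_h^k,a_h^k)>0\}$, with $\tau_k=H+1$ if there is no such step.

**Linear models.** A feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$ is known.

**Definition 2.1.** An MDP is *linear* if $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle$ for vectors $\theta_h$ of signed measures with $\|\theta_h(E)\|_2\le\sqrt d$ for all measurable $E$. It has *linear $Q^\star$* if $Q_h^\star=r_h+\phi^\top w_h^\star$ with $\|w_h^\star\|_2\le H\sqrt d$.

In a linear MDP, every $f:\mathcal S\to[0,H]$ satisfies $\mathbb P_hf=\phi^\top w_h(f)$, where $w_h(f)=\int_0^H\theta_h(\{f>y\})\,dy$ has norm at most $H\sqrt d$. In particular, $Q^\star$ is linear. We set
$$\iota_\star=\log\big(2dHA/\min\{1,\Delta_{\min}\}\big).$$

## 3 Theoretical Guarantees

### 3.1 Algorithm

The algorithm proceeds in *runs*. The first run has resolution $\rho=(2dHA)^{-10}$. Each later run squares $\rho$ and discards all data. Within a run, put
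$$\iota=\log(1/\rho),\qquad N=\lceil12dHA\iota\rceil\le\rho^{-1/2}.$$

**Voting.** Let $\mathcal N$ be a $\rho$-net of the ball of radius $H\sqrt d$ in $\mathbb R^d$, with $|\mathcal N|\le e^{2d\iota}$. Write $Q_h^w=r_h+\phi^\top w$. A vector $w$ *endorses* $a$ at $(h,s)$ if
$$Q_h^w(s,a)\ge\max_{a'}Q_h^w(s,a')-2\rho.$$
Each step has a set $\mathcal N_h$, initially $\mathcal N$. The *favorite* at $(h,s)$ is the action with the most endorsers in $\mathcal N_h$. It is *settled* if more than half of $\mathcal N_h$ endorse it. All ties are broken in a fixed order.

**Algorithm 1 (one episode).**

1. Play the favorite for as long as it is settled. If this lasts the whole episode, set $t=H+1$ and go to line 4.
2. Let $t$ be the first step whose favorite $a$ is not settled, and let $s$ be the state. *Call* a suffix learner at $(t,s)$. It returns a set $\Pi$ of deterministic policies for steps $t,\dots,H$ and a default $\hat\pi\in\Pi$.
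3. Toss a fair coin. On heads, the call is a *test*. In a test, finish the episode with a member of $\Pi$ that begins with $a$, if one exists. In every other case, finish with $\hat\pi$.
4. Observe $\tau$. If $\tau<t$, delete from $\mathcal N_\tau$ the endorsers of the action taken at step $\tau$. Otherwise, if there was a test, declare $a$ optimal exactly when it was played and $\tau>t$. Delete from $\mathcal N_t$ the vectors that disagree with this declaration.
5. End the run if some $\mathcal N_h$ is empty or $N$ calls have been made.

**The suffix learner.** Given step-$h$ samples $(s_j,a_j,s_j')$ with features $\phi_j$, weights $\sigma_j^{-2}$ and regularizer $\lambda$, the Gram matrix and ridge predictor are
$$\Sigma=\lambda I+\sum_j\sigma_j^{-2}\phi_j\phi_j^\top,\qquad \widehat{\mathbb P}f=\phi^\top\Sigma^{-1}\sum_j\sigma_j^{-2}\phi_jf(s_j').$$
For sufficiently large universal constants $C_0,C_1$, let
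$$B=C_0dH\sqrt\iota,\quad\Gamma=C_1d^2\iota,\quad\beta=25\sqrt\iota,\quad\eta=\frac1{\Gamma H},\quad\epsilon_\ell=2^{-\ell}H,\quad L=\lceil\log_2\sqrt A\rceil.$$
The learner stores separate data at levels $0,\dots,L$.

*Level 0* uses unit weights and regularizer 1. Its Gram matrices are $\Lambda_h$, its predictors are $\widehat{\mathbb P}^0_h$, and its bonus is $b_h=B\|\phi\|_{\Lambda_h^{-1}}$. At every call it computes
$$\begin{aligned}
\tilde Q_h&=[r_h+\widehat{\mathbb P}^0_h\tilde V_{h+1}]_{[0,H]},\qquad \tilde V_h=\max_a\tilde Q_h,\\
\tilde U_h&=\max_a\,[\widehat{\mathbb P}^0_h\tilde U_{h+1}+2b_h]_{[0,H]},\\
\tilde v_h&=[\widehat{\mathbb P}^0_h\tilde V_{h+1}^2]_{[0,H^2]}-\big([\widehat{\mathbb P}^0_h\tilde V_{h+1}]_{[0,H]}\big)^2.
\end{aligned}$$
For each $(h,s)$, let $U_h(s)$ be the smallest value of $\tilde U_h(s)$ computed so far. Let $Q^\circ_h(s,\cdot),V_h^\circ(s),v_h(s,\cdot)$ be the values of $\tilde Q_h,\tilde V_h,\tilde v_h$ at the call attaining it.

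An action is *admissible* if $Q_h^\circ(s,a)\ge V_h^\circ(s)-2U_h(s)$. Define the interval
$$I_h(s)=[0,H]\cap[V_h^\circ(s)-5HU_h(s),\,V_h^\circ(s)+5HU_h(s)],$$
and let $D_h(s)$ be its length. The set $\Pi_1$ consists of the policies that start with any admissible action and, at each $h>t$, maximize $Q_h^{w_h}$ over admissible actions, for some $w_{t+1},\dots,w_H\in\mathcal N$.

*Level $\ell\in[L]$* keeps a *design* sample and a *holdout* sample, both with $\lambda=1/(dH^2)$. Suppressing $\ell$, we write $\Sigma_h,\widehat{\mathbb P}_h$ for the design sample and $\Sigma'_h,\widehat{\mathbb P}'_h$ for the holdout. Put $u_h=\|\phi\|_{\Sigma_h^{-1}}$. A transition in either sample receives the permanent weight $\sigma^{-2}$, computed at the call that collects it:
$$\sigma^2=\omega^2+\Gamma H\sqrt d\,u_h(s,a),\qquad\omega^2=\max\{v_h(s,a),0\}+H+\Gamma H^2U_h(s).\tag{1}$$
The value estimate and the width of a policy $\pi$ are
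$$\widehat V_h^\pi=[r_h+\widehat{\mathbb P}'_h\widehat V^\pi_{h+1}]_{I_h},\qquad W_h^\pi=[\widehat{\mathbb P}_hW_{h+1}^\pi+2\beta u_h]_{[0,D_h]},\tag{2}$$
where the right sides are evaluated at the action of $\pi$.

**Algorithm 2 (suffix learner, called at $(t,s)$).**

1. If $\tilde U_t(s)>\eta$, the call has level 0. Let $\hat\pi$ attain the maxima defining $\tilde U$. Return all policies that take any first action and then follow $\hat\pi$.
2. For $\ell=1,\dots,L$, do the following. If $\max_{\pi\in\Pi_\ell}W_t^\pi(s)>\epsilon_\ell$, the call has level $\ell$: return $\Pi_\ell$ with a maximizer as default. Otherwise set
$$\Pi_{\ell+1}=\Big\{\pi\in\Pi_\ell:\widehat V_t^\pi(s)\ge\max_{\pi'\in\Pi_\ell}\widehat V_t^{\pi'}(s)-5\epsilon_\ell\Big\}.$$
3. If the loop finishes, the call has level $L+1$. Return $\Pi_{L+1}$ with any default.

After a non-test call of level $\ell\le L$, the observed suffix is stored at level $\ell$. If $\ell\ge1$, a second fair coin assigns the whole suffix to the design or the holdout sample. Nothing else is stored.

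### 3.2 Regret Upper Bounds

**Theorem 3.1.** *For every linear MDP with oblivious initial states and every $K$, Algorithm 1 with Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]=O\big(dH^2\sqrt A\,\iota_\star^2+d^7H^7\iota_\star^4\big).$$

Two simpler variants allow adaptive initial states. The first is the bandit version of halving (Auer and Long, 1999), included for comparison.

**Theorem 3.2.** *Against adaptive initial states, there are algorithms whose expected regret, for every $K$, is*

*(a) $O(dH^2A\,\iota_\star)$ on every MDP with linear $Q^\star$;*

*(b) $O(d^2H^{5/2}\sqrt A\,\iota_\star^{3/2})$ on every linear MDP.*

Section 4 reduces Theorem 3.1 to three lemmas. Theorem 3.2 is proved in Appendix E.

### 3.3 A Matching Lower Bound

All our lower bounds use a fixed initial state and are proved in Appendix F. Below, $c$ and $C$ are positive universal constants.

**Theorem 3.3.** *Let $d\ge6$, $H\ge4$, $A\ge2$ and $K\ge dHA$. For every algorithm with first-mistake feedback, there is a linear MDP with $\Delta_{\min}\ge HA^{-5/2}$ on which*
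$$\mathbb E[\mathrm{Regret}(T)]\ge c\,dH^2\sqrt A.$$

On these instances $\iota_\star=O(\log(dHA))$, so the leading term of Theorem 3.1 is tight up to logarithms. That term dominates once $A\ge d^{12}H^{10}$, again up to logarithms. For bounded $A$, Theorem 3.2(a) is tight. Between these ranges, the bounds differ by at most a factor $\tilde O(\min\{\sqrt A,d\sqrt H\})$.

### 3.4 Lower Bounds under Weaker Structure or Weaker Feedback

**Theorem 3.4.** *Let $d,H\ge C\log A$ and $K\ge dHA$. For every algorithm with first-mistake feedback, there is an MDP with linear $Q^\star$ and $\Delta_{\min}\ge cH/\log A$ on which*
$$\mathbb E[\mathrm{Regret}(T)]\ge c\,dH^2A/\log^2A.$$

**Theorem 3.5.** *Let $d\ge7$, $\Delta\in(0,1]$, $H\ge C\log(2H/\Delta)$ and $K\ge dH^3/\Delta^2$. For every algorithm that observes $\mathbb I[\tau_k\le H]$ in place of $\tau_k$, there is a two-action linear MDP with $\Delta_{\min}=\Delta$ on which*
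$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{c\,dH^3}{\Delta\log^2(2H/\Delta)}.$$

When $\Delta$ is exponentially small in $H$, the last bound is exponential in $H$. First-mistake feedback gives regret $O(dH^2(H+\log d))$ on the same instances.

## 4 Proof Sketch of Theorem 3.1

The *loss* of a call at $(t,s)$ is $(V_t^\star-V_t^\pi)(s)$, where $\pi$ is the policy played. A returned set is *complete* if every optimal action at $(t,s)$ begins one of its members.

In the *ideal run*, the declaration in line 4 of Algorithm 1 is replaced by the truth. The real and ideal runs coincide as long as the returned sets are complete. Our first lemma reduces regret to the ideal run.

**Lemma 4.1.** *Suppose that in every ideal run, given the history before it, all returned sets are complete with probability at least $1-\rho^2$, and the expected total loss of the calls is at most $G(\iota)$. Suppose that $G$ is increasing and $2G(x)\le G(2x)\le16G(x)$. Then*
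$$\mathbb E[\mathrm{Regret}(T)]=O\big(G(\iota_\star)+dH^2\iota_\star\big).$$

In the ideal run, no suffix affects the sets $\mathcal N_h$. With oblivious initial states, the sequence of calls is therefore oblivious to the suffix learner. Moreover, the holdout sample of a level never affects which data that level collects. This permits the radius $\beta=\tilde O(1)$ and gives the next two lemmas, both stated for this setting.

**Lemma 4.2.** *With probability at least $1-4\rho^3$, every returned set is complete and every call of level $\ell\ge1$ has loss at most $20\epsilon_\ell$.*

**Lemma 4.3.** *Let $n_\ell$ be the number of calls of level $\ell$. Then $\mathbb En_0=O(d^7H^6\iota^4)$, and for $\ell\in[L]$,*
$$\epsilon_\ell\,\mathbb En_\ell=O\big(dH^3\iota^2/\epsilon_\ell+d^{7/2}H^2\iota^{5/2}\big).$$

The lemmas are proved in Appendices D and E. We have $H/(2\sqrt A)\le\epsilon_L\le H/\sqrt A$ and $L\le\iota$. Hence the expected total loss of an ideal run is at most
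$$H\,\mathbb En_0+20\sum_{\ell=1}^L\epsilon_\ell\mathbb En_\ell+20\epsilon_{L+1}N+4\rho^3HN=O\big(dH^2\sqrt A\,\iota^2+d^7H^7\iota^4\big).$$
Lemma 4.1 now yields Theorem 3.1.

## 5 Conclusion

Revealing the first positive-gap step removes the dependence of regret on $K$ and its polynomial dependence on the gap. The remaining cost has leading order $dH^2\sqrt A$ in linear MDPs and $dH^2A$ under linear $Q^\star$. We do not determine the exact rate for intermediate $A$, or its dependence on $d$ and $H$ for adaptive initial states in linear MDPs. Our algorithms enumerate a net and assume an exact grader, so efficient and noise-tolerant versions also remain open.

---

Appendix A discusses earlier work. Appendices B–D develop the estimates, Appendix E completes the upper bounds, and Appendix F proves the lower bounds.

## A Related Work

**Learning from mistakes.** For one step and no other observations, our feedback is that of bandit multiclass classification. Its worst-case mistake bounds are nearly linear in the number of labels (Auer and Long, 1999; Daniely and Helbertal, 2013). Closest to our model, Xu et al. (2025) observe that the index of the first incorrect step turns an exponential search for a fixed sequence into a step-by-step exhaustive search. Čertík (2026) studies first-discrepancy feedback that also reveals the correct labels. Amortila et al. (2022) combine exploration with queries for an expert's action. Jia et al. (2025) and Chen et al. (2025) compare per-step rewards with trajectory rewards. To our knowledge, the $\sqrt A$ rate from combining first-mistake labels with transitions is new.

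**Techniques.** The first positive-gap step appears in the tabular analysis of Dann et al. (2021). Algorithm 2 draws on several known ideas:

- Independent levels come from Auer (2002) and Chu et al. (2011). T. Jin (2026) shows that their rate can fail for adaptive contexts.
- Policy elimination in linear MDPs is used by Wagenmaker and Jamieson (2022).
- Level 0 is reward-free exploration in the style of R. Wang et al. (2020).
- The weights (1) follow Zhou and Gu (2022) and He et al. (2023). An uncertainty envelope similar to $U$ enters the weights in recent work on linear Markov games (arXiv:2612.45316).

Our lower bounds use a waiting state as in Zhang et al. (2026). The gadget for Theorem 3.4 adapts that of Y. Wang et al. (2021).

## B Auxiliary Lemmas

**Lemma B.1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). *Let $x_j\in\mathbb R^p$ be predictable with $\|x_j\|_2\le1$, let $\xi_j\in[-1,1]$ be martingale differences, and let $G_n=\mu I+\sum_{j\le n}x_jx_j^\top$. With probability at least $1-\delta$, for all $n$,*
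$$\Big\|\sum_{j\le n}\xi_jx_j\Big\|_{G_n^{-1}}^2\le p\log(1+n/\mu)+2\log(1/\delta).$$
*On every sample path, $\sum_{j\le n}\min\{1,\|x_j\|^2_{G_{j-1}^{-1}}\}\le2p\log(1+n/\mu)$.*

**Lemma B.2.** *In a linear MDP, for each $h\ge2$ there is a probability measure $\nu_h$ with $\mathbb P_{h-1}(\cdot|s,a)\le2d\,\nu_h$ for all $(s,a)$.*

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose features that form a basis of the span of all features, with volume at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Let $\nu_h$ be the average of the corresponding kernels. ∎

**Lemma B.3.** *For every policy $\pi$ started at $(t,s)$, $\mathbb E^\pi\sum_{h\ge t}\mathbb V_hV^\star_{h+1}\le2H^2$.*

*Proof.* Shifting the index in the second moments bounds the sum by $\mathbb E^\pi\sum_h[V_h^\star(s_h)^2-(\mathbb P_hV_{h+1}^\star)^2]$. Since $0\le\mathbb P_hV^\star_{h+1}\le V_h^\star\le H$, this is at most $2H\,\mathbb E^\pi\sum_h[V_h^\star-\mathbb P_hV_{h+1}^\star]=2HV_t^\star(s)$. ∎

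For any sample, put $S(f)=\sum_j\sigma_j^{-2}\phi_j\big(f(s_j')-\mathbb P_hf(s_j,a_j)\big)$. For $f:\mathcal S\to[0,H]$,
$$(\widehat{\mathbb P}-\mathbb P_h)f=\phi^\top\Sigma^{-1}\big(S(f)-\lambda w_h(f)\big),\qquad\|\lambda w_h(f)\|_{\Sigma^{-1}}\le H\sqrt{\lambda d}.\tag{3}$$
We obtain sup-norm nets by discretizing parameters. This is valid because projections and maxima are 1-Lipschitz, and $|\|\phi\|_M-\|\phi\|_{M'}|\le\|M-M'\|_F^{1/2}$.

**Lemma B.4** (cf. Jin et al., 2020). *Consider the functions*
$$f=\max_a\,[\chi r_{h+1}+\phi^\top z\pm\|\phi\|_M]_{[0,H]},\qquad\chi\in\{0,1\},\quad\|z\|_2\le HN,\quad0\preceq M\preceq4B^2I,$$
*together with the functions $f^2/H$. For any adaptively collected sample of at most $N$ suffixes, there is an event $\mathcal E_1$ of probability at least $1-\rho^3$ on which $|(\widehat{\mathbb P}_h^0-\mathbb P_h)f|\le b_h$ at all times, for all $h$, all these functions and all $(s,a)$.*

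*Proof.* A $1/N$-net has log-cardinality $O(d^2(\iota+\log C_0))$. Lemma B.1 and a union bound give $\|S(f)\|_{\Lambda_h^{-1}}=O(dH\sqrt{\iota+\log C_0})$ on the net. Passing to the whole class adds at most 2. Apply (3) and take $C_0$ large. ∎

**Lemma B.5.** *On $\mathcal E_1$, the following hold at every call, for all $(h,s,a)$.*

*(a) $\mathbb P_hU_{h+1}\le U_h(s)$, $\ |Q_h^\circ-Q_h^\star|\le U_h(s)$, and $|v_h-\mathbb V_hV_{h+1}^\star|\le4HU_h(s)$.*

*(b) Optimal actions are admissible. The interval $I_h(s)$ contains $V_h^\star(s)$, and contains $V_h^\pi(s)$ whenever $\pi$ uses only admissible actions.*

*Proof.* Lemma B.4 gives, for every action,
$$\tilde U_h(s)\ge\min\{H,\mathbb P_h\tilde U_{h+1}+b_h\}\ge\mathbb P_h\tilde U_{h+1}.$$
If $|\tilde V_{h+1}-V^\star_{h+1}|\le\tilde U_{h+1}$, then $|\widehat{\mathbb P}_h^0\tilde V_{h+1}-\mathbb P_hV^\star_{h+1}|\le b_h+\mathbb P_h\tilde U_{h+1}$. After projection, both $\tilde Q_h$ and the first-moment estimate in $\tilde v_h$ have error at most $\tilde U_h(s)$. This closes the induction.

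The second-moment estimate has error at most $\min\{H^2,Hb_h+2H\mathbb P_h\tilde U_{h+1}\}\le2H\tilde U_h(s)$. Thus $\tilde v_h$ has error at most $4H\tilde U_h(s)$. Taking the call that attains $U_h(s)$ proves (a).

By (a), optimal actions are admissible and admissible actions have gap at most $4U_h(s)$. Also $U$ is a supermartingale under every policy. Hence $0\le V_h^\star-V_h^\pi\le4HU_h$, which proves (b). ∎

Let $u_j$ be the value of $u_h(s_j,a_j)$ used in the weight of sample $j$. Since $u_j\le H\sqrt d$, definition (1) gives
$$\max\{u_j^2,Hu_j\}\le\sigma_j^2/\Gamma.\tag{4}$$
The functions $U_h$ decrease over time, and $D_h\le\min\{H,10HU_h\}$. On $\mathcal E_1$, Lemma B.5 therefore gives
$$\mathbb V_hV^\star_{h+1}(s_j,a_j)\le\sigma_j^2,\qquad\mathbb P_hD_{h+1}^2(s_j,a_j)\le10\sigma_j^2/\Gamma,\tag{5}$$
where $D_{h+1}$ may come from any later call.

## C Probability Events

This appendix and the next concern an ideal run with oblivious initial states. We first record the order in which its randomness may be generated.

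The sets $\mathcal N_h$ depend only on the episode prefixes before the calls, the test coins and the true gaps. These therefore determine all calls and the end of the run. The level-0 quantities depend in addition only on the stored level-0 suffixes. Let $\mathcal G$ be the $\sigma$-field of all these data. It contains $\mathcal E_1$ and determines $U,v,I,D,\Pi_1$ at every call.

Given $\mathcal G$ and the second coins, the data of levels below $\ell$ determine which calls reach level $\ell$, and their sets $\Pi_\ell$. Whether such a call stops there, its default, and the weight function (1) depend in addition only on earlier *design* suffixes of level $\ell$.

Give each group of data its own independent random seeds. Without changing the law of the run, we may then generate, in order:

1. the data in $\mathcal G$, followed by all second coins;
2. for $\ell=1,\dots,L$, all design suffixes of level $\ell$, followed by all its holdout suffixes;
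3. all unstored suffixes.

In this order, each transition is a fresh draw from its kernel. The holdout suffixes of a level are conditionally independent, with policies and weight functions already fixed.

At a given call, let $\mathcal F_{h+1}$ consist of the functions
$$[r_{h+1}+\phi^\top z]_{I_{h+1}}-V^\star_{h+1}\qquad\text{and}\qquad[\phi^\top z+\|\phi\|_M]_{[0,D_{h+1}]},$$
evaluated at the admissible maximizer of $Q_{h+1}^w$. Here $w\in\mathcal N$, $\|z\|_2\le N/\lambda$ and $0\preceq M\preceq(4\beta^2/\lambda)I$. Set $\mathcal F_{H+1}=\{0\}$. This class is determined by $\mathcal G$, and on $\mathcal E_1$ its members satisfy $|f|\le D_{h+1}$.

Write $S$ and $S'$ for the noise sums of the design and holdout samples. At a given call, level and step, a state is *exceptional* if some action there satisfies
$$|\phi^\top(\Sigma_h')^{-1}S'(V^\star_{h+1})|>7\sqrt\iota\,u_h.$$

**Lemma C.1.** *There is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-4\rho^3$ on which, at every call, level $\ell\in[L]$ and step $h$:*

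*(a) $\frac12\Sigma_h\preceq\Sigma'_h\preceq2\Sigma_h$;*

*(b) $\|S(f)\|_{\Sigma_h^{-1}}\le26$ and $\|S'(f)\|_{\Sigma_h^{-1}}\le26$ for all $f\in\mathcal F_{h+1}$;*

*(c) every policy started at the call meets an exceptional state with probability at most $\rho$.*

*Proof.* Each part adds at most $\rho^3$ to the failure probability.

**(a)** Work in chronological order. Put $x_j=\phi_j/\sigma_j$, and let $\xi_j=\pm1$ record the second coin, which is tossed after $x_j$ is determined. Apply Lemma B.1 to the vectors $x_jx_j^\top\in\mathbb R^{d^2}$, with $\mu=\lambda^2/\Gamma$ and $\delta=\rho^3/(LH)$. Its right side is at most $\Gamma/9$ when $C_1$ is large.

For $y\in\mathbb R^d$, let $p=\|y\|_{\Sigma_h}^2$ and $q=\|y\|^2_{\Sigma_h'}$. By (4) and the monotonicity of $\Sigma_h$, we have $(y^\top x_j)^2\le p/\Gamma$. Pairing the noise sum with $yy^\top$ gives
$$(p-q)^2\le\frac\Gamma9\Big(\mu\|y\|_2^4+\sum_j(y^\top x_j)^4\Big)\le\frac{p(p+q)}9\le\frac{(p+q)^2}9.$$
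Thus $p/2\le q\le2p$.

**(b)** Condition on $\mathcal G$ with $\mathcal E_1$ holding. Fix a call, level, step and one of the two samples, and denote its noise sum by $S$. For fixed $f\in\mathcal F_{h+1}$ and $y\in\mathbb R^d$, set
$$Z_j=\frac{y^\top\phi_j}{\sigma_j^2}\big(f(s_j')-\mathbb P_hf(s_j,a_j)\big)\,\mathbb I\big[2H|y^\top\phi_j|\le\sigma_j^2\big].$$
These are martingale differences in $[-1,1]$. Since $e^x\le1+x+x^2$ on this interval, (5) and the exponential supermartingale give, with probability at least $1-e^{-\Gamma}$,
$$\sum_jZ_j\le\frac{10}\Gamma\sum_j\frac{(y^\top\phi_j)^2}{\sigma_j^2}+\Gamma.\tag{6}$$
Take a union bound over the fixed indices, a $\sqrt\lambda/(2N)$-net inside $\mathcal F_{h+1}$, and a $1/(2N)$-net of the ball of radius $\Gamma/\sqrt\lambda$. The logarithm of the number of events is $O(d^2(\iota+\log C_1))$. For large $C_1$, the total failure probability is at most $\rho^3$.

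For $f$ in the net, choose $y_0$ with $\|y_0\|_{\Sigma_h}=\Gamma/4$ and $y_0^\top S(f)=\frac\Gamma4\|S(f)\|_{\Sigma_h^{-1}}$. Its nearest net point $y$ satisfies $\|y\|_{\Sigma_h}\le\Gamma/2$ and $|(y-y_0)^\top S(f)|\le1$. By (4), all the indicators equal one. By (a), the sum on the right of (6) is at most $\Gamma^2/2$. Hence
$$\tfrac\Gamma4\|S(f)\|_{\Sigma_h^{-1}}\le6\Gamma+1.$$
The norm is at most 25 on the net, and at most 26 on the whole class.

**(c)** Fix a call, level and step $h$. Condition on everything generated before that level's holdout, and on its holdout suffixes through the step-$h$ actions. The matrices and weights are now fixed, and the next states are independent. Suppose that $\mathcal E_1$ holds and that these matrices satisfy (a).

For a fixed $(s,a)$, the quantity $\phi^\top(\Sigma_h')^{-1}S'(V^\star_{h+1})$ is a sum of independent centered variables. Its variance is at most $2u_h^2$ by (5), and each term is at most $2u_h/\Gamma$ in absolute value by (4). Bernstein's inequality bounds its absolute value by
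$$\Big(\sqrt{32\iota}+\frac{32\iota}{3\Gamma}\Big)u_h\le7\sqrt\iota\,u_h$$
except with probability $2\rho^8$. So a fixed state is exceptional with probability at most $2A\rho^8$.

Let $\nu=\nu_h$ if $h>t$, and let $\nu$ be the point mass at the call's state if $h=t$. By Fubini's theorem and Markov's inequality, the exceptional set has $\nu$-measure above $\rho^2$ with probability at most $2A\rho^6$. A union bound over the at most $NLH$ triples costs at most $\rho^3$. Outside this event, the call's own state is not exceptional. Lemma B.2 bounds the probability of meeting a later exceptional state by $2dH\rho^2\le\rho$. ∎

## D Properties of Value Function Estimates

**Lemma D.1.** *On $\mathcal E$, for every call $(t,s)$, level $\ell\in[L]$ and $\pi\in\Pi_1$,*
$$W_t^\pi(s)\le3\beta\,\mathbb E^\pi\sum_{h\ge t}u_h,\qquad|\widehat V_t^\pi(s)-V_t^\pi(s)|\le W_t^\pi(s)+H\rho.$$

*Proof.* Both $W_{h+1}^\pi$ and $\widehat V^\pi_{h+1}-V^\star_{h+1}$ belong to $\mathcal F_{h+1}$. By (3) and Lemma C.1(b), $|(\widehat{\mathbb P}_h-\mathbb P_h)W_{h+1}^\pi|\le27u_h\le\beta u_h$. Therefore
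$$\min\{D_h,\mathbb P_hW_{h+1}^\pi+\beta u_h\}\le W_h^\pi\le\mathbb P_hW^\pi_{h+1}+3\beta u_h.\tag{7}$$
Iterating the upper bound proves the first claim.

Split $S'(\widehat V^\pi_{h+1})=S'(V^\star_{h+1})+S'(\widehat V^\pi_{h+1}-V^\star_{h+1})$. At a state that is not exceptional, (3) and Lemma C.1 give
$$|(\widehat{\mathbb P}'_h-\mathbb P_h)\widehat V_{h+1}^\pi|\le(7\sqrt\iota+52+\sqrt2)u_h\le\beta u_h,$$
where we used $\iota\ge13$.

Let $e_h=|\widehat V_h^\pi-V_h^\pi|$. Both values lie in $I_h$, so $e_h\le\min\{D_h,\beta u_h+\mathbb P_he_{h+1}\}$ at such states, and $e_h\le H$ everywhere. Let $p_h$ be the probability that $\pi$ meets an exceptional state from step $h$ on. Backward induction with (7) gives $e_h\le W_h^\pi+Hp_h$. Finally, $p_t(s)\le\rho$ by Lemma C.1(c). ∎

**Proof of Lemma 4.2.** Work on $\mathcal E$. The sets returned at level 0 are complete by construction.

Let $w_h^\sharp\in\mathcal N$ be nearest to $w_h^\star$. For an optimal first action $a$, let $\pi^a\in\Pi_1$ begin with $a$ and continue with the vectors $w_h^\sharp$. Optimal actions are admissible, so every action of $\pi^a$ has gap at most $2\rho$. Thus $V_t^{\pi^a}(s)\ge V_t^\star(s)-2H\rho$, and $2H\rho\le\epsilon_L$.

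Suppose that $\pi^a\in\Pi_\ell$ and the call passes level $\ell$. By Lemma D.1, all value estimates on $\Pi_\ell$ have error at most $2\epsilon_\ell$. The estimate of $\pi^a$ is at least $V_t^\star(s)-3\epsilon_\ell$, and no estimate exceeds $V_t^\star(s)+2\epsilon_\ell$. So $\pi^a$ survives, which proves completeness by induction.

Every survivor has estimate at least $V_t^\star(s)-8\epsilon_\ell$, and hence loss at most $10\epsilon_\ell=20\epsilon_{\ell+1}$. Members of $\Pi_1$ have loss at most $H\le20\epsilon_1$. ∎

## E Proofs of the Upper Bounds

**Proof of Lemma 4.1.** Every vector endorses some action, so the favorite is endorsed by at least a $1/A$ fraction of $\mathcal N_h$. An unsettled favorite is not endorsed by at least half. Each deletion therefore removes at least a $1/A$ fraction. While all sets are nonempty, a run has made at most $2dHA\iota$ deletions.

A deletion with $\tau<t$ removes more than half of a set, so a run has at most $4dH\iota$ such episodes. Given the history through the action at $\tau$, the expected sum of the gaps from $\tau$ on is at most $H$, by telescoping. In all other episodes, positive gaps occur only from the call on, and their conditional expected sum is the loss of the call.

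The real and ideal runs differ with probability at most $\rho^2$, and the losses of the calls total at most $HN$. The expected regret of a run is thus at most $4dH^2\iota+G(\iota)+1$.

Now suppose that $4\rho<\Delta_{\min}$. Then $w_h^\sharp$ endorses exactly the optimal actions, so it is never deleted in the ideal run. Every test causes a deletion. The ideal run can therefore end only if at most $2dHA\iota\le N/4$ of its $N$ coins are heads. This has probability at most $e^{-N/8}\le\rho^3$. So the real run ends with probability at most $\rho^2+\rho^3\le4^{-10}$.

The first run with $4\rho<\Delta_{\min}$ has $\iota=O(\iota_\star)$. Since $\iota$ doubles between runs, the bounds up to that run sum to $O(G(\iota_\star)+dH^2\iota_\star)$. The $j$-th later run starts with probability at most $4^{-10j}$, and its bound is at most $16^j$ times larger. Summing completes the proof. ∎

**Proof of Lemma 4.3.** We use the chronological filtration. The level and default of a call are fixed before its coins are tossed.

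*Level 0.* Let $m$ be the number of stored suffixes, so $\mathbb En_0=2\mathbb Em$. On $\mathcal E_1$, we have $\tilde U_h\le\mathbb P_h\tilde U_{h+1}+3b_h$ along the default. Every level-0 call thus satisfies $\eta<3\mathbb E^{\hat\pi}\sum_hb_h$. Lemma B.1 and Cauchy–Schwarz give
$$\eta\,\mathbb Em\le3BH\sqrt{2d\iota\,\mathbb Em}+1,$$
where the last term accounts for $\mathcal E_1^c$. Hence $\mathbb Em=O(B^2H^2d\iota/\eta^2)=O(d^7H^6\iota^4)$.

*Level $\ell\in[L]$.* Let $m$ be the number of design suffixes, so $\mathbb En_\ell=4\mathbb Em$. Let $X=\sum_ju_j$ and $Y=\sum_j\omega_j^2$, summed over the design transitions of all steps.

On $\mathcal E$, every call of this level satisfies $\epsilon_\ell<3\beta\,\mathbb E^{\hat\pi}\sum_hu_h$ by Lemma D.1. It also has $U_t(s)\le\eta$, so Lemmas B.3 and B.5 give
$$\mathbb E^{\hat\pi}\sum_h\omega^2\le2H^2+H^2+2\Gamma H^3\eta=5H^2.$$
Outside $\mathcal E$ we use $\epsilon_\ell\le H$ and $\omega^2\le3\Gamma H^3$. Summing over calls yields
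$$\epsilon_\ell\mathbb Em\le3\beta\,\mathbb EX+1,\qquad\mathbb EY\le5H^2\mathbb Em+O(1).$$
By (4) and Lemma B.1,
$$\sum_ju_j^2/\sigma_j^2\le\Psi:=2dH\log(1+N/\lambda)=O(dH\iota).$$
Cauchy–Schwarz and (1) give $X^2\le\Psi(Y+\Gamma H\sqrt d\,X)$, so $X\le\sqrt{\Psi Y}+\Psi\Gamma H\sqrt d$. By Jensen's inequality,
$$\epsilon_\ell\mathbb Em=O\big(\beta H\sqrt{\Psi\,\mathbb Em}+\beta\Psi\Gamma H\sqrt d\big).$$
Solving gives $\epsilon_\ell\mathbb Em=O(\beta^2H^2\Psi/\epsilon_\ell+\beta\Psi\Gamma H\sqrt d)$, which is the claim. ∎

**Proof of Theorem 3.2.** (a) Always play the favorite, with $t=H+1$. By the proof of Lemma 4.1, a run has at most $2dHA\iota+1$ imperfect episodes, and a run with $4\rho<\Delta_{\min}$ never ends. Each imperfect episode contributes at most $H$ in expectation. Only the linearity of $Q^\star$ was used.

(b) Use Algorithm 1 with the following suffix learner. It stores every suffix with unit weight and computes
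$$Q_h^\pm=[r_h+\widehat{\mathbb P}^0_hV^\pm_{h+1}\pm b_h]_{[0,H]},\qquad V_h^\pm=\max_aQ_h^\pm.$$
Its default $\hat\pi$ is greedy for $Q^+$. Its set contains the policy $\pi^a$, which plays $a$ and then follows $\hat\pi$, whenever $Q_t^+(s,a)\ge V_t^-(s)$.

On $\mathcal E_1$, induction gives $Q^-\le Q^\star\le Q^+$, so the set is complete. Moreover,
$$Q_h^+\le r_h+\mathbb P_hV_{h+1}^++2b_h,\qquad Q_h^-\ge r_h+\mathbb P_hV_{h+1}^--2b_h.$$
Write $X(\pi)=\mathbb E^\pi\sum_{h\ge t}b_h$. Iterating these inequalities shows that every member of the set satisfies
$$V_t^\star-V_t^{\pi^a}\le(V_t^+-V_t^-)+\big(Q_t^+(s,a)-V_t^{\pi^a}\big)\le4X(\hat\pi)+2X(\pi^a).$$
The default is played with probability at least $1/2$. So the expected loss of a call is at most ten times the expected sum of the bonuses it collects. By Lemma B.1, the expected total loss is at most
$$10BH\sqrt{2d\iota N}+1=O(d^2H^{5/2}\sqrt A\,\iota^{3/2}).$$
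Lemmas B.4 and 4.1 do not require oblivious initial states, so the result follows. ∎

## F Proofs of the Lower Bounds

**A common construction.** A *gadget* is a small MDP that lasts $m$ steps, uses $q$ feature coordinates and has a secret parameter $c$. Assume $d\ge q+3$ and $H\ge2m+2$, and put
$$R=\lfloor H/2\rfloor,\qquad J=\lfloor(R-1)/m\rfloor,\qquad p=\lfloor(d-3)/q\rfloor.$$
There is a waiting state, where every episode starts, and there are absorbing states $\mathsf g$ and $\mathsf z$. Each of the three has its own feature coordinate. The reward is 1 at $\mathsf g$ during the last $R$ steps and 0 otherwise.

Divide steps $2,\dots,Jm+1$ into $J$ consecutive slots of length $m$. Each slot holds $p$ gadgets on disjoint coordinates, and different slots reuse the same states and features. Just before slot $j$, the waiting state moves with probability $1/(J-j+1)$ to the entrance of a uniformly chosen gadget. Otherwise it stays in place. Unspecified gadget transitions lead to $\mathsf z$.

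An exit to $\mathsf g$ is worth exactly $R$, and positive gaps occur only inside gadgets. Each episode visits one of $M=pJ=\Omega(dH/(qm))$ gadgets, uniformly and independently. If $K\ge Mn$, a given gadget is visited at least $n$ times with probability at least $1/2$, because a binomial median is at least the floor of the mean.

Draw the secrets independently and uniformly. Given the sequence of visited gadgets and the other secrets, everything outside a fixed gadget acts as internal randomization of the learner. Suppose that every learner has expected gap sum at least $g$ in its first $n$ visits to a gadget. Then some choice of secrets gives
$$\mathbb E[\mathrm{Regret}(T)]\ge Mg/2.\tag{8}$$

Below, $P$ is the joint law of one secret and these visits. Under $P'$, the transitions are the same, but the grader always reports failure. Under $P_0$, the parameter $\epsilon$ of the gadget is also set to zero. We use $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$.

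**Proof of Theorem 3.3.** Take $m=1$, $q=3$, $\epsilon=1/(2\sqrt A)$ and $n=\lceil A/16\rceil$. Put $\alpha_a=2\pi a/A$. The gadget has one state, with features $(1,\cos\alpha_a,\sin\alpha_a)/\sqrt2$. For a secret $c\in[A]$, action $a$ leads to $\mathsf g$ with probability
$$\tfrac12+\epsilon\cos(\alpha_a-\alpha_c).$$
This kernel is linear in the features, and its three coordinates contribute at most 2 to $\|\theta_h(E)\|_2^2$. The gap of $a$ is $R\epsilon(1-\cos(\alpha_a-\alpha_c))$. For $a\ne c$, this is at least $8R\epsilon/A^2\ge HA^{-5/2}$.

Let $Y\in[0,2]$ be the average of $1-\cos(\alpha_a-\alpha_c)$ over the first $n$ actions. Let $F$ be the event that $c$ is not among the first $n-1$ actions. On $F$, the laws $P$ and $P'$ agree through the $n$-th action.

Under $P_0$, the actions are independent of $c$, so $\mathbb E_0Y=1$ and $P_0(F^c)\le1/16$. Through the $n$-th action, $\mathrm{KL}(P'\|P_0)\le4(n-1)\epsilon^2\le1/16$. Pinsker's inequality gives
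$$\mathbb E_PY\ge\mathbb E_{P'}[Y\mathbb I_F]\ge1-\tfrac18-\tfrac2{\sqrt{32}}>\tfrac12.$$
Thus (8) applies with $g=nR\epsilon/2=\Omega(H\sqrt A)$. ∎

**Proof of Theorem 3.4.** By Hoeffding's inequality, for some $k=O(\log A)$ there are vectors $v_0,\dots,v_A\in\{\pm k^{-1/2}\}^k$ whose pairwise inner products lie in $[-1/16,1/16]$. Set
$$\psi_a=\big(\sqrt{3/16},\sqrt{13/16}\,v_a\big),\qquad\kappa(a,a')=\langle\psi_a,\psi_{a'}\rangle.$$
Then $\kappa(a,a)=1$, and $\kappa(a,a')\in[1/8,1/4]$ for $a\ne a'$.

Take $m=1+\lceil\log_4A\rceil$. The states are $x_0,\dots,x_A$ and $y_1,\dots,y_A$, the entrance is $x_0$, and the secret is $c\in[A]$. The transitions are as follows.

- In the first $m-1$ steps, action $a'\ne a$ at $x_a$ *succeeds* with probability $\kappa(a,a')$.
- Success leads to $\mathsf g$ if $a'=c$. Otherwise it leads to $x_{a'}$, or to $y_{a'}$ at step $m-1$.
- At step $m$, state $y_a$ moves to $\mathsf g$ with probability $\kappa(a,c)$.

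Backward induction gives $V^\star(y_a)=R\kappa(a,c)$ at step $m$, and at earlier steps
$$Q^\star(x_a,a')=\mathbb I[a'\ne a]\,R\,\kappa(a,a')\kappa(a',c).$$
Indeed, for $a\ne c$, action $c$ has value $R\kappa(a,c)\ge R/8$ and every other action has value at most $R/16$. So $V^\star(x_a)=R\kappa(a,c)$, as the induction requires.

Use the features $\mathbb I[a'\ne a]\kappa(a,a')\psi_{a'}$ at $(x_a,a')$ and $\psi_a$ at $y_a$, in separate coordinates. Then $q=2k+2$, and $Q^\star$ is linear with parameter $R\psi_c$ in the active block and zero in the other. Gaps at $x_a$ with $a\ne c$ are zero or at least $R/16$. The values of $\kappa$ lie on a lattice of spacing $13/(8k)$, so positive gaps at the unreachable state $x_c$ are $\Omega(R/k)$.

Consider a reference process that treats $c$ like every other action, sends the $y$-states to $\mathsf z$, and always reports a mistake at the entrance. It is independent of $c$. It can be coupled with the true process until $c$ is played at an $x$-state or a $y$-state is reached.

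Each reference visit plays at most $4/3$ actions at $x$-states in expectation, and reaches a $y$-state with probability at most $1/A$. Take $n=\lceil A/16\rceil$. The probability that the coupling stops in the first $n-1$ visits, or that the $n$-th visit begins with $c$, is at most
$$\frac{7(n-1)}{3A}+\frac1A<\frac23.$$
Otherwise all $n$ visits begin with a gap of at least $R/16$. Thus (8) applies with $g=nR/48$ and $M=\Omega(dH/\log^2A)$. ∎

**Proof of Theorem 3.5.** Take $m=\lceil32\log(2H/\Delta)\rceil$ and $\epsilon=m\Delta/(2R)$. For large $C$ we have $H\ge20m$, so $m\ge64$ and $\epsilon\le1/16$.

The state of the gadget is one bit, initially 0. The actions are $\pm1$, and the features are one-hot, so $q=4$ and the MDP is linear. The secret is $c\in\{\pm1\}^m$. At step $j$, under action $a$, the bit is redrawn from $\mathrm{Bernoulli}(\frac12+\epsilon c_ja)$ with probability $1/j$, and is kept otherwise. At step $m$, the resulting bit sends the process to $\mathsf g$ if it is 1 and to $\mathsf z$ if it is 0.

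The last redraw occurs at step $j$ with probability $\frac1j\prod_{i=j+1}^m(1-\frac1i)=\frac1m$. Hence $c_j$ is optimal at step $j$, and the other action has gap exactly $2\epsilon R/m=\Delta$.

Let $n=\lfloor1/(256\epsilon^2)\rfloor$, so $1\le n\le H^2/\Delta^2\le e^{m/16}$. Let $F$ be the event that each of the first $n$ visits has more than $m/4$ wrong actions. On $F$ the true grader always reports failure, so $P(F)=P'(F)$.

Under $P_0$, the actions are independent of $c$, and Hoeffding's inequality gives $P_0(F^c)\le ne^{-m/8}\le e^{-m/16}$. By the chain rule and convexity, $\mathrm{KL}(P'\|P_0)\le4nm\epsilon^2\le m/64$. Data processing and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give
$$P'(F^c)\le\frac{m/64+\log2}{m/16}<\frac12.$$
Thus (8) applies with $g=nm\Delta/8=\Omega(H^2/(m\Delta))$ and $M=\Omega(dH/m)$. ∎
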